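# Consistency of maximum a posteriori estimators when the truth is drawn from a Besov prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the maximum a posteriori (MAP) estimator of a linear inverse problem with a $B^s_p$-Besov prior recovers a truth drawn from that same prior. The posterior distribution and its mean do so whenever the measurements identify the unknown. We prove that the MAP estimator has this property if and only if $p\ge2$. For $1\le p<2$ we construct an injective problem in which every wavelet coefficient of the MAP estimator diverges almost surely. For $p\ge2$ we prove tail bounds for these coefficients that are uniform over all linear forward maps and noise levels, by means of a dimension-free concentration inequality. Rounding off the corner of the Laplace potential, however slightly, restores consistency. We also show that for $p=1$ undersampled Fourier data can produce unbounded spikes.

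## 1. Introduction

Let $u^\dagger$ be an unknown element of a Besov space $X$ on the torus $\mathbb T^d$, observed through
$$y=\mathcal Gu^\dagger+\xi,\qquad \xi\sim N(0,\mathrm{Id}),\tag{1.1}$$
where $\mathcal G:X\to\mathbb R^J$ is bounded and linear. The noise covariance has been absorbed into $\mathcal G$. Under the $B^s_p$-Besov prior $\lambda$ of Lassas, Saksman and Siltanen [17], the usual point estimate is a minimizer of
$$I(u;y)=\tfrac12|y-\mathcal Gu|^2+\|u\|_{B^s_p}^p .$$

For the sparsity-promoting case $p=1$, Agapiou, Burger, Dashti and Helin [1] proved that these minimizers are exactly the modes of the posterior. They also studied repeated observations [1, section 4.2]. For $u^\dagger\in B^s_1$, their result is subsequential convergence of the MAP estimates $\hat u_n$ to a point with the same image as $u^\dagger$. For other truths it concerns only the images $\mathcal G\hat u_n$.

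Now $\lambda(B^s_p)=0$, so the first result covers almost none of the functions that the prior generates. This suggests the following question.

> If $u^\dagger$ is drawn from the prior, and the data determine it in the limit, does the MAP estimator converge to $u^\dagger$?

### 1.1. Doob's theorem and the posterior mode

For the posterior distribution, an affirmative answer is the content of Doob's theorem [12]. For $p=2$ it passes to the MAP estimator, which equals the posterior mean. For other $p$ the martingale argument says nothing about the mode.

The normalized sum $S$ of $N$ standardized coefficients shows what can go wrong. Under the prior, $S$ is of order one. The smallest penalty compatible with $S=1$, however, is $N^{1-p/2}$. For $p<2$ the MAP estimator therefore treats an ordinary fluctuation of $S$ as very expensive, and may prefer to explain it by a large error elsewhere.

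### 1.2. Review of the main results

We let the number of measurements grow, and assume only that they identify the unknown (definition 2.3).

* For $p\ge2$ the MAP estimator is always consistent (theorem 4.1). The same holds if $|x|^p$ is replaced by an even convex potential with Lipschitz derivative, such as Huber's.
* For $1\le p<2$ there is an injective problem in which the MAP estimator is consistent at every $u^\dagger\in B^s_p$, whereas for $\lambda$-almost every $u^\dagger$ all its wavelet coefficients diverge (theorem 4.2). So the distinction made in [1] reflects the actual behaviour of the estimator.
* If identifiability is weakened to consistency of the posterior, only $p=2$ remains (proposition 4.4).
* For $p=1$, divergence in the uniform norm already occurs for Fourier sampling on elongated rectangles (theorem 5.1).

The hardest case is $p>2$, where the penalty has unbounded curvature and the forward map is arbitrary.

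### 1.3. Earlier work on consistency

Small-ball MAP estimators and their weak consistency originate in [11]; see [16] for Gaussian priors on Banach spaces. Weak modes were introduced in [14], and Onsager–Machlup functionals of Besov priors with $1\le p\le2$ are derived in [4]. Convergence rates for Besov priors in specific models are obtained in [2, 3].

In regularization theory, a penalty that is infinite at the truth is called oversmoothing. Convergence is then known under two-sided estimates linking the forward map to a scale of spaces [20, 9, 19]. We assume no such link, and use the randomness of the truth in its place.

The closest predecessors of our negative results are [21, 13], which show that MAP estimates can be poorly matched to their own prior. In particular, Gribonval, Cevher and Davies [13] prove that least squares outperforms oracle sparse decoding of Laplace vectors under strong Gaussian undersampling. Section 5 uses the principle, familiar from [8], that a sparse interpolant must have large coefficients. Minimum $\ell^p$-norm interpolation has been studied extensively for random designs, see for example [15], whereas our bounds hold for every design. We know of no earlier answer to the question above for any $p\neq2$.

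### 1.4. Notation

We write $|\cdot|$ for Euclidean norms and cardinalities, and $a\asymp b$ if $a/b$ is bounded above and below by positive constants. Unless stated otherwise, $u^\dagger\sim\lambda$ is independent of the noise, and $\mathbb P$ and $\mathbb E$ refer to their joint law.

### 1.5. Organization of the paper

Section 2 describes the priors and the experiments. Section 3 states the uniform bounds, section 4 the main results, and section 5 the Fourier example. Section 6 contains the proofs.

## 2. Series priors and linear experiments

### 2.1. Definition and basic properties

Fix a sufficiently regular orthonormal wavelet basis $\{\psi_\ell\}_{\ell\ge1}$ of $L^2(\mathbb T^d)$, indexed by increasing level, and fix $\beta\in\mathbb R$. Put $e_\ell=\ell^{-\beta/d-1/2}\psi_\ell$ and write $u=\sum_\ell u_\ell e_\ell$. In these coordinates the Besov norms are
$$\|u\|_{B^t_q}^q=\sum_\ell \ell^{-1-q(\beta-t)/d}|u_\ell|^q,\qquad \|u\|_{B^t_\infty}=\sup_\ell\ \ell^{-(\beta-t)/d}|u_\ell| .$$
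Throughout, $X=B^t_q$ with $t<\beta$ and $1\le q<\infty$. We denote by $E$ the space of finite wavelet sums, and by $P_N$ the projection onto the first $N$ coordinates.

**Definition 2.1.** A *potential* is an even convex function $V:\mathbb R\to[0,\infty)$ with $V(0)=0$ and $V\not\equiv0$. Its *series prior* $\lambda$ is the law on $X$ under which the $u_\ell$ are independent with density proportional to $e^{-V}$. We set
$$R(u)=\sum_\ell V(u_\ell),\qquad I(u;y)=\tfrac12|y-\mathcal Gu|^2+R(u).$$

The $B^s_p$-Besov prior is the case $V(x)=|x|^p$, $\beta=s-d/p$, for which $R(u)=\|u\|^p_{B^s_p}$.

Since $|x|\le C(1+V(x))$, the sublevel sets of $R$ have uniformly bounded coordinates. They are closed by Fatou's lemma, and hence compact in $X$. By the law of large numbers, $R=\infty$ $\lambda$-almost surely.

We use two standard facts.

**(F1)** Let $Z$ have independent coordinates, each standard Gaussian or with density proportional to $e^{-V}$. If $f$ is $1$-Lipschitz for the Euclidean norm, then $\mathbb E|f(Z)-\mathbb Ef(Z)|^r\le C(V,r)$ for all $r\geq1$, in every dimension. This follows from the one-dimensional Poincaré inequality [6] by tensorization [5, chapter 4].

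**(F2)** Sums of independent log-concave variables are log-concave, and a log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ [18, section 5].

### 2.2. MAP estimates

The posterior is $\mu^y(du)\propto\exp(-\frac12|y-\mathcal Gu|^2)\lambda(du)$, and it has full support. Following [11, 14, 1], a point $\hat u$ is a *strong MAP estimate* if
$$\lim_{\epsilon\to0}\frac{\mu^y(B_\epsilon(\hat u))}{\sup_u\mu^y(B_\epsilon(u))}=1,$$
and a *weak MAP estimate* if
$$\lim_{\epsilon\to0}\frac{\mu^y(B_\epsilon(\hat u-h))}{\mu^y(B_\epsilon(\hat u))}\le1\qquad\text{for all }h\in E.$$
The next lemma is a routine variant of results in [14, 1].

**Lemma 2.2.** *The functional $I(\cdot;y)$ has a minimizer, and all minimizers have the same residual $y-\mathcal G\hat u$. A point $\hat u$ is a minimizer if and only if it is a weak MAP estimate, and if and only if*
$$\langle y-\mathcal G\hat u,\mathcal Ge_\ell\rangle\in\partial V(\hat u_\ell)\qquad\text{for all }\ell.\tag{2.1}$$

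We call these points *MAP estimates*, and a measurable choice of one a *MAP estimator*. Every strong MAP estimate is among them. For the $B^s_1$ prior on $B^t_1$, all of them are strong by [1].

### 2.3. Identifying experiments

Consider data $y_n=\mathcal G_nu^\dagger+\xi_n$ as in (1.1), with $\mathcal G_n:X\to\mathbb R^{J_n}$. Estimators $\hat u_n$ are *consistent* if $\|\hat u_n-u^\dagger\|_X\to0$ in probability. The posterior is consistent if a draw from it is.

**Definition 2.3.** For $f\in X^*$ let
$$D(f,\mathcal G)=\inf_{a\in\mathbb R^J}\big\{\|f-\mathcal G^*a\|_{X^*}+|a|\big\}.$$
The sequence $(\mathcal G_n)$ is *identifying* if the functionals $f$ with $D(f,\mathcal G_n)\to0$ separate the points of $X$.

The two terms in $D$ measure the bias and the standard deviation of $\langle a,y\rangle$ as an estimate of $f(u^\dagger)$. The condition does not involve the prior.

**Example 2.4.** Let $g_1,g_2,\ldots\in X^*$ separate points and let $J_n\to\infty$. Observe
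$$y_{ij}=g_j(u^\dagger)+\xi_{ij},\qquad i\le n,\quad j\le J_n,\tag{2.2}$$
where the $\xi_{ij}$ are independent standard Gaussians. This is the repeated observation model of [1] with a growing number of measurements. Averaging over $i$ reduces it to $\mathcal G_n=\sqrt n\,(g_1,\dots,g_{J_n})$. This sequence is identifying, because $D(g_j,\mathcal G_n)\le n^{-1/2}$ once $J_n\geq j$.

We shall deduce consistency from two bounds on an estimator $\hat u$:
$$\sup_\ell\mathbb E|\hat u_\ell|^r\le C_r\quad(r\ge1),\qquad \mathbb E\langle a,y-\mathcal G\hat u\rangle^2\le C|a|^2\quad(a\in\mathbb R^J).\tag{2.3}$$

**Lemma 2.5.** *The bounds (2.3) imply $\mathbb E|f(\hat u-u^\dagger)|\le C'D(f,\mathcal G)$ for all $f\in X^*$. If they hold with fixed constants along an identifying sequence, then*
$$\mathbb E\|\hat u_n-u^\dagger\|^r_{B^{t'}_\infty}\to0\qquad\text{for all }t'<\beta,\ r\ge1.\tag{2.4}$$

A posterior draw $\tilde u$ satisfies (2.3), because $(\tilde u,y-\mathcal G\tilde u)$ has the law of $(u^\dagger,\xi)$. By Jensen's inequality, so does the posterior mean. Hence **both are consistent for every potential and every identifying sequence.**

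## 3. Bounds that are uniform in the forward map

We consider two classes of potentials:

**(A)** $V$ is differentiable and $V'$ is Lipschitz;

**(B)** $V(x)=|x|^p$ with $2<p<\infty$.

**Theorem 3.1.** *Assume (A) or (B). Then every MAP estimator satisfies (2.3), with constants depending only on $V$ and $r$. In case (B) there is $c_p>0$ such that, for every $\mathcal G$ and $\ell$,*
$$\mathbb P(|\hat u_\ell|>x)\le2\exp(-c_px^p),\qquad x>0 .$$

In case (B), the sensitivity of $\hat u$ to the $j$-th coordinate of the truth is governed by $|\hat u_j|^{p-2}$, which is itself the quantity to be estimated. Taking a maximum over $j$ would introduce the dimension. The following inequality avoids this.

**Proposition 3.2.** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$. Let $w:\mathbb R^m\to\mathbb R^m$ be odd, locally Lipschitz and of at most linear growth. Suppose that, for some $L>0$ and $0\le\theta<1$,*
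$$|Dw(z)h|^2\le L\sum_{j=1}^m\Big(1+\frac{w_j(z)^2}{1+z_j^2}\Big)^{\theta}h_j^2\tag{3.1}$$
*for almost all $z$ and all $h$. Then*
$$\int e^{\langle a,w\rangle}d\gamma\le e^{C|a|^2}\qquad\text{for all }a\in\mathbb R^m,$$
*where $C$ depends only on $L$ and $\theta$.*

The idea that rarely large partial derivatives should be harmless comes from Talagrand's $L^1$–$L^2$ inequality [24]. Our proof combines the semigroup interpolation of Otto and Villani [22], the duality argument of Bobkov and Götze [7], and the IMS localization formula for Schrödinger operators [10, chapter 3].

## 4. Main results

### 4.1. Consistency

Theorem 3.1 and lemma 2.5 immediately give the positive half of the answer.

**Theorem 4.1.** *Assume (A) or (B). There is $C=C(V,X)$ such that, for every $\mathcal G$, every MAP estimator satisfies*
$$\mathbb E|f(\hat u-u^\dagger)|\le C\,D(f,\mathcal G)\qquad\text{for all }f\in X^*.$$
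*Along every identifying sequence, MAP estimators are consistent and satisfy (2.4).*

### 4.2. Divergence

**Theorem 4.2.** *Suppose that $\limsup_{x\to0}V(x)/x^2=\infty$. Then there are functionals $g_j\in X^*$ that separate points and satisfy $\sum_j\|g_j\|^2<\infty$, and a nondecreasing sequence $J_n\to\infty$, for which the model (2.2) has the following properties.*

*(i) If $u^\dagger\sim\lambda$, then almost surely every sequence of MAP estimates satisfies*
$$g_j(\hat u_n)\to g_j(u^\dagger)\ \text{ for all }j,\qquad\text{but}\qquad|\langle\hat u_n,\psi_\ell\rangle|\to\infty\ \text{ for all }\ell.$$

*(ii) If $u^\dagger$ is fixed with $R(u^\dagger)<\infty$, then almost surely every sequence of MAP estimates converges to $u^\dagger$ in $X$.*

In (i) no subsequence converges, even in the sense of distributions, although the posterior is log-concave and consistent. The hypothesis holds for every potential with a corner at the origin.

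**Corollary 4.3.** *For the $B^s_p$-Besov prior with $1\le p<\infty$, MAP estimators are consistent along every identifying sequence if and only if $p\ge2$. If $x\mapsto V(\sqrt x)$ is concave, the same property holds if and only if $V(x)=O(x^2)$ as $x\to0$.*

The second statement covers all log-concave scale mixtures of centred Gaussians. For instance, $V(x)=\sqrt{x^2+\delta^2}-\delta$ has the property for every $\delta>0$ and loses it at $\delta=0$. We do not claim a characterization for all convex potentials.

### 4.3. The role of identifiability

Doob's theorem needs the data to determine the truth only almost surely. For $p>2$ this is not enough for the mode.

**Proposition 4.4.** *For the $B^s_p$-Besov prior, consistency of the posterior implies consistency of the MAP estimator for every sequence $(\mathcal G_n)$ if and only if $p=2$.*

## 5. Connections to Fourier sampling

The experiment in theorem 4.2 is built for the purpose. A milder failure occurs in a standard model.

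Take the $B^s_1$ prior with $s>d$, so that $u^\dagger$ is Hölder continuous. For a finite set $\Omega=-\Omega\subset\mathbb Z^d$, let $\Pi_\Omega$ be the projection onto the real trigonometric polynomials with spectrum in $\Omega$. With the $L^2$ inner product, this space is a copy of $\mathbb R^{|\Omega|}$.

Call a MAP estimate *sparse* if it has at most $J$ nonzero coefficients. As for the lasso [25], a sparse MAP estimate always exists. In particular, a unique MAP estimate is sparse.

**Theorem 5.1.** *Let $\mathcal G_n=\sigma_n^{-1}\Pi_{\Omega_n}$, where $0<\sigma_n\le n^{-s}$ and $J_n=|\Omega_n|\to\infty$. Suppose that at least a fixed positive fraction of $\Omega_n$ lies in the shell $n\le|k|_\infty\le2n$. Then for each $\epsilon>0$, with probability tending to one, every sparse MAP estimate satisfies*
$$\|\hat u_n\|_{L^\infty}\ge n^{3d/2-s-\epsilon}J_n^{-1/2}.$$

For example, let $d=2$ and $\Omega_n=\{|k_1|\le2n,\ |k_2|\le\sqrt n\}$. This sequence is identifying, so the posterior mean converges to $u^\dagger$ in a Hölder norm. Nevertheless $\|\hat u_n\|_{L^\infty}\ge n^{9/4-s-\epsilon}$ with probability tending to one, so the MAP estimates diverge when $2<s<9/4$.

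## 6. Proofs

### 6.1. Proofs of results in section 2

*Proof of lemma 2.2.* Existence follows from the compactness of the sublevel sets of $R$. The residual is unique by strict convexity of $|\cdot|^2$.

Write $\Phi(u)=\frac12|y-\mathcal Gu|^2$. For $h\in E$, the measure $\mu^y(\cdot-h)$ has the continuous density
$$\exp\Big(\Phi(u)-\Phi(u-h)+\sum_\ell\big(V(u_\ell)-V(u_\ell-h_\ell)\big)\Big)$$
with respect to $\mu^y$. The ratio defining a weak MAP estimate therefore converges to the value of this density at $\hat u$. It follows that minimizers are weak MAP estimates. Taking $h\in\mathbb Re_\ell$ shows that weak MAP estimates satisfy (2.1).

Finally, assume (2.1) and put $f=\mathcal G^*(y-\mathcal G\hat u)$. Summing the subgradient inequalities gives $R(v)\ge R(\hat u)+f(v-\hat u)$ for all $v\in X$. Also $\Phi(v)\ge\Phi(\hat u)-f(v-\hat u)$, so $\hat u$ is a minimizer. ∎

*Proof of lemma 2.5.* Put $\delta=\hat u-u^\dagger$ and let $t<t'<\beta$. For large $r$, the weights in
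$$\|\delta\|^r_{B^{t'}_\infty}\le\sum_\ell\ell^{-r(\beta-t')/d}|\delta_\ell|^r\tag{6.1}$$
are summable. Hence all moments of $\|\delta\|_{B^{t'}_\infty}$, and of $\|\delta\|_X$, are bounded. The first claim now follows from
$$f(\delta)=(f-\mathcal G^*a)(\delta)+\langle a,\xi\rangle-\langle a,y-\mathcal G\hat u\rangle .$$

The embedding $B^{t'}_\infty\subset X$ is compact, so the laws of the errors $\delta_n$ are tight. Any weak limit is supported in $\ker f$ for each $f$ with $D(f,\mathcal G_n)\to0$, and hence at the origin. Thus $\delta_n\to0$ in probability. By (2.3), each coordinate tends to zero in every $L^r(\mathbb P)$. Dominated convergence in (6.1) gives (2.4). ∎

### 6.2. Proofs of results in section 3

*Proof of proposition 3.2.* Increasing $\theta$ weakens (3.1), so we may assume that $\theta=k/(k+1)$ for an integer $k\ge1$. Constants $C$ depend only on $L$ and $k$.

For $S\subset\{1,\dots,m\}$ write $w_S=(w_j)_{j\in S}$. Let $C_b^\infty$ be the class of bounded smooth functions with bounded derivatives of all orders. Define $M$ as the least constant such that
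$$\int g^2|w_S|^2d\gamma\le M\int\big(|S|g^2+|\nabla g|^2\big)d\gamma\qquad\text{for all }S\text{ and all }g\in C_b^\infty.\tag{6.2}$$
It is finite, because $w$ grows at most linearly and integration by parts gives $\int g^2|z|^2d\gamma\le\int(2mg^2+4|\nabla g|^2)d\gamma$. We will prove that $M\le C(1+M)^\theta$.

Let $\rho\in C_b^\infty$ be a probability density with respect to $\gamma$, with $\inf\rho>0$. In this proof $t$ denotes time. Let $\rho_t$ be the evolution of $\rho$ under the Ornstein–Uhlenbeck semigroup, whose generator is $\Delta-z\cdot\nabla$. Write $\mathbb E_t$ for integration against $\rho_t\gamma$, and set
$$v=\nabla\log\rho_t,\quad H_t=\mathbb E_t\log\rho_t,\quad F_t=\mathbb E_t|v|^2,\quad K_t=\mathbb E_t\sum_j|\nabla v_j|^2,\quad\tau=\min(t,1).$$
We recall from [5, chapter 5] that
$$H_t'=-F_t,\qquad F_t'=-2F_t-2K_t,\qquad H_t\le\tfrac12F_t,\qquad H_t\le e^{-2t}H_0.\tag{6.3}$$
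By Mehler's formula, $\log\rho_t(z)+|z|^2/(2(e^{2t}-1))$ is a log-Laplace transform, and so is convex. Hence
$$\partial_jv_j\ge-1/\tau.\tag{6.4}$$

**Step 1: localization.** Put $\alpha_j=\arctan(\sqrt\tau\,v_j)$ and
$$\sigma_j=\sin^2\alpha_j=\frac{v_j^2}{\tau^{-1}+v_j^2},\qquad\chi_S=\prod_{j\in S}\sin\alpha_j\prod_{j\notin S}\cos\alpha_j .$$
The family $(\chi_S)_S$ is the tensor product of the unit vectors $(\cos\alpha_j,\sin\alpha_j)$. Therefore
$$\sum_S\chi_S^2=1,\qquad\sum_{S\ni j}\chi_S^2=\sigma_j,\qquad\sum_S|\nabla\chi_S|^2=\sum_j|\nabla\alpha_j|^2\le\tau\sum_j|\nabla v_j|^2 .$$
Apply (6.2) to $g=\sqrt{\rho_t}\,\chi_S$ and sum over $S$. The cross terms cancel because $\sum_S\chi_S\nabla\chi_S=0$. Using $\sigma_j\le\tau v_j^2$, we obtain
$$\mathbb E_t\sum_j\sigma_jw_j^2\le M\big(\tau F_t+\tfrac14F_t+\tau K_t\big)\le2M(F_t+\tau K_t).\tag{6.5}$$

**Step 2: higher moments of $v$.** Let $\omega_j=(1+z_j^2)^{-1}$ and
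$$A_i=\mathbb E_t\sum_jv_j^{2i+2}\omega_j^i,$$
so that $A_0=F_t$. Gaussian integration by parts gives $\mathbb E_t[v_j\phi]=\mathbb E_t[z_j\phi-\partial_j\phi]$. With $\phi=v_j^{2i+1}\omega_j^i$ and $i\ge1$, this yields
$$A_i=\mathbb E_t\sum_j\Big[(1+2i\omega_j)z_jv_j^{2i+1}\omega_j^i-(2i+1)v_j^{2i}\omega_j^i\,\partial_jv_j\Big].$$
We estimate the first term by $|z_j|\omega_j^{1/2}\le1$ and Cauchy–Schwarz, and the second by (6.4):
$$A_i\le(2i+1)\big((A_iA_{i-1})^{1/2}+\tau^{-1}A_{i-1}\big).$$
Thus $A_i\le C\tau^{-1}A_{i-1}$ for $1\leq i\le k$. Consequently the functions $Q_j=v_j^2\,\omega_j^k(\tau^{-1}+v_j^2)^k$ satisfy
$$\mathbb E_t\sum_jQ_j\le 2^k(\tau^{-k}A_0+A_k)\le C\tau^{-k}F_t.\tag{6.6}$$

**Step 3: the length of the flow.** Let $\Theta_t^2=\mathbb E_t|Dw\,v|^2$. Since $k(1-\theta)=\theta$, we have
$$(\omega_jw_j^2)^\theta v_j^2=(\sigma_jw_j^2)^\theta Q_j^{1-\theta}.$$
By (3.1), Hölder's inequality, (6.5) and (6.6),
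$$\Theta_t^2\le C(1+M)^\theta\,\tau^{-\theta}(F_t+\tau K_t).$$
Integrating by parts in $t$ and using (6.3), we find
$$\int_0^\infty e^tF_t\,dt=H_0+\int_0^\infty e^tH_t\,dt\le2H_0,$$
$$\int_0^\infty e^t\tau K_t\,dt\le-\frac12\int_0^\infty e^t\tau F_t'\,dt=\frac12\int_0^\infty(e^t\tau)'F_t\,dt\le2H_0 .$$
As $\theta<1$, the integral $\int_0^\infty e^{-t}\tau^{-\theta}dt$ is finite. Cauchy–Schwarz therefore gives
$$\int_0^\infty\Theta_t\,dt\le\sqrt{\kappa H_0},\qquad\kappa=C(1+M)^\theta.\tag{6.7}$$

**Step 4: closing the estimate.** If $f$ is locally Lipschitz, and $f$ and $\nabla f$ are polynomially bounded, then $\frac d{dt}\mathbb E_tf=-\mathbb E_t\langle\nabla f,v\rangle$. Hence
$$\Big|\frac d{dt}\mathbb E_t\langle a,w\rangle\Big|\le|a|\Theta_t,\qquad\Big|\frac d{dt}\mathbb E_t|w_S|^2\Big|\le2\big(\mathbb E_t|w_S|^2\big)^{1/2}\Theta_t .$$
Since $w$ is odd, $\int w\,d\gamma=0$. Integrating over $t$ and using (6.7), we get
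$$\int\langle a,w\rangle\rho\,d\gamma\le|a|\sqrt{\kappa H_0}\le H_0+\tfrac14\kappa|a|^2,\tag{6.8}$$
$$\int|w_S|^2\rho\,d\gamma\le2\int|w_S|^2d\gamma+2\kappa H_0.\tag{6.9}$$

In (6.8) take $\rho\propto e^{f_i}$, where $f_i\in C_c^\infty$ converge pointwise to $\langle a,w\rangle$ under a common bound of linear growth. Dominated convergence gives
$$\log\int e^{\langle a,w\rangle}d\gamma\le\tfrac14\kappa|a|^2.\tag{6.10}$$
In particular, $\int w_j^2\,d\gamma\le\kappa/2$ for every $j$.

By (6.3), $H_0\le2\int|\nabla\sqrt\rho|^2d\gamma$. So (6.9) becomes
$$\int|w_S|^2\rho\,d\gamma\le\kappa|S|+4\kappa\int|\nabla\sqrt\rho|^2d\gamma .$$
Take $\rho\propto g^2+\epsilon$ and let $\epsilon\to0$. This proves (6.2) with the constant $4\kappa$, and hence $M\le4C(1+M)^\theta$.

Since $M<\infty$ and $\theta<1$, both $M$ and $\kappa$ are bounded in terms of $L$ and $k$. Now (6.10) is the claim. ∎

*Proof of theorem 3.1.*

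**Truncation.** Let $y^N=\mathcal GP_Nu^\dagger+\xi$, so that $y^N\to y$. Let $I^N$ be the restriction of $I(\cdot;y^N)$ to $P_NX\cong\mathbb R^N$, and let $\hat u^N$ minimize it. For any minimizer $\hat u$ of $I(\cdot;y)$,
$$\min I^N\le I^N(P_N\hat u)\to\min I .$$
By compactness and lower semicontinuity, $\min I^N\to\min I$ and every limit point of $(\hat u^N)$ minimizes $I$. So the truncated residuals converge to $y-\mathcal G\hat u$. In case (B), strict convexity also gives $\hat u^N\to\hat u$.

**A stability inequality.** Fix $N$ and let $A$ be the matrix of $\mathcal G$ on $P_NX$. Write $x=P_Nu^\dagger$, $\hat x=\hat u^N$ and $\hat\xi=y^N-A\hat x$. With $V'$ acting coordinatewise, we have
$$A\hat x+\hat\xi=Ax+\xi,\qquad V'(\hat x)=A^T\hat\xi .$$
Compare two inputs $(x,\xi)$ and denote differences by $\Delta$. Write $\Delta V'(\hat x_j)=d_j\Delta\hat x_j$ with $d_j\ge0$. Pairing the difference of the first equations with $\Delta\hat\xi$ gives
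$$\sum_jd_j(\Delta\hat x_j)^2+|\Delta\hat\xi|^2=\sum_jd_j\,\Delta\hat x_j\,\Delta x_j+\langle\Delta\hat\xi,\Delta\xi\rangle .$$
By Cauchy–Schwarz,
$$\sum_jd_j(\Delta\hat x_j)^2+|\Delta\hat\xi|^2\le\sum_jd_j(\Delta x_j)^2+|\Delta\xi|^2.\tag{6.11}$$
This inequality no longer involves $A$.

**Case (B).** Put $\theta=1-2/p$. Let $T$ be the odd increasing map carrying $N(0,1)$ to the law proportional to $e^{-|x|^p}$. For $x\ge0$,
$$\int_x^\infty e^{-r^p}dr\asymp(1+x)^{1-p}e^{-x^p}.$$
Taking logarithmic derivatives of the identity between the two tails gives $(1+T(z))^{p-1}T'(z)\asymp1+z$ for $z\ge0$. Integration gives $(1+T(z))^p\asymp(1+z)^2$. Hence
$$|T(z)|^p\le C(1+z^2),\qquad T'(z)^2\le C(1+z^2)^{-\theta}.\tag{6.12}$$

Write $x_j=T(z_j)$, so that $z=(z_1,\dots,z_N,\xi)$ is standard Gaussian. Let $W(x)=\int_0^x\sqrt{V''}$, which is a constant multiple of $\operatorname{sign}(x)|x|^{p/2}$. Then $V''=c|W|^{2\theta}$. Define the odd map
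$$w(z)=\big(W(\hat x_1),\dots,W(\hat x_N),\hat\xi\big).$$
The inequality $I^N(\hat x)\le I^N(x)$ and (6.12) show that $|w|^2\le C(N+|z|^2)$.

In (6.11) take $d_j$ to be the average of $V''$ between the two values of $\hat x_j$. Then $(\Delta W(\hat x_j))^2\le d_j(\Delta\hat x_j)^2$ by Jensen's inequality. So $w$ is locally Lipschitz, and at its points of differentiability
$$|Dw\,h|^2\le\sum_{j\le N}V''(\hat x_j)T'(z_j)^2h_j^2+\sum_{j>N}h_j^2 .$$
By (6.12), this implies (3.1) with $L=L(p)$.

Proposition 3.2 now bounds the Laplace transforms of $W(\hat x_\ell)$ and of $\langle a,\hat\xi\rangle$, with constants depending only on $p$. Chernoff's bound, followed by Fatou's lemma as $N\to\infty$, proves the theorem in this case.

**Case (A).** Let $L\ge1$ be a Lipschitz constant of $V'$. We can take $d_j\le L$ in (6.11), so $\hat\xi$ is an odd $\sqrt L$-Lipschitz function of $(x,\xi)$. The residual bound follows from (F1) and Fatou's lemma.

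For the coordinates we use the signed root of a likelihood ratio statistic. Fix $\ell\le N$, and let a prime on $x$ or $A$ denote deletion of the $\ell$-th coordinate or column. On the space of vectors $z=(x',\xi)$ define
$$\Psi(z)=\sum_{j\ne\ell}V(x_j)+\tfrac12|\xi|^2,\qquad b=(0,\mathcal Ge_\ell),$$
$$\mathcal V_0=\{z:A'x'+\xi=0\},\qquad\mathcal V_1=\mathcal V_0+\mathbb Rb .$$
For $i=0,1$, let $m_i(z)$ be the minimum of $\Psi$ on $z+\mathcal V_i$, attained at $z^i$. Then $m_i$ is even, convex and $C^1$, with $\nabla m_i(z)=\nabla\Psi(z^i)\perp\mathcal V_i$.

Put $\Lambda_N=m_0-m_1\ge0$. Since $z^0-z^1\in\mathcal V_1$, and $\Psi$ is convex with $L$-Lipschitz gradient,
$$\Lambda_N=\Psi(z^0)-\Psi(z^1)-\langle\nabla\Psi(z^1),z^0-z^1\rangle\ge\frac{|\nabla\Psi(z^0)-\nabla\Psi(z^1)|^2}{2L}=\frac{|\nabla\Lambda_N|^2}{2L}.$$
Thus $\sqrt{\Lambda_N}$ is $\sqrt{L/2}$-Lipschitz.

The function $\zeta=\langle\nabla m_0,b\rangle$ is odd and continuous. Where it vanishes, $z^0$ also minimizes $\Psi$ on $z+\mathcal V_1$, so $\Lambda_N=0$. It follows that $\operatorname{sign}(\zeta)\sqrt{\Lambda_N}$ is odd and $\sqrt{L/2}$-Lipschitz, with square $\Lambda_N$. By (F1), $\mathbb E\Lambda_N^r\le C(V,r)$.

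By construction, $m_1$ is the minimum of $I^N(v)-V(v_\ell)$ over all $v$, and $m_0$ is the same minimum subject to $v_\ell=u^\dagger_\ell$. Hence
$$m_0\ge\min I^N-V(u^\dagger_\ell),\qquad m_1\le I^N(P_N\hat u)-V(\hat u_\ell).$$
Subtracting and letting $N\to\infty$ gives, for every MAP estimate,
$$V(\hat u_\ell)\le V(u^\dagger_\ell)+\liminf_N\Lambda_N .$$
Fatou's lemma and $|x|\le C(1+V(x))$ complete the proof. ∎

### 6.3. Proofs of results in section 4

*Proof of theorem 4.2.*

**The functionals.** Integers $N_k\geq1$ will be chosen recursively. Set
$$l_1=2,\qquad B_k=\{l_k+1,\dots,l_k+N_k\},\qquad l_{k+1}=l_k+N_k+1.$$
Define positive numbers
$$c_1=1,\qquad c_{l_k}=k/\|e_{l_k}\|_X,\qquad c_\ell=k^{-3}N_k^{-1/2}\quad(\ell\in B_k).$$
For $\ell\ge2$ and $k\ge1$ put
$$f_\ell(u)=u_\ell-c_\ell u_1,\qquad S_k(u)=N_k^{-1/2}\sum_{\ell\in B_k}u_\ell,$$
$$\varphi_k(u)=N_k^{-1/2}\sum_{\ell\in B_k}f_\ell(u)=S_k(u)-k^{-3}u_1 .$$

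For $k=1,2,\dots$ in turn, list $f_{l_k}$, then $\varphi_k$, and then all but the last of the $f_\ell$ with $\ell\in B_k$. Let $g_1,g_2,\dots$ be this list, rescaled so that $\|g_j\|=2^{-j}$.

The $g_j$ have the same linear span as the $f_\ell$. If they all vanish at $u\in X$, then $u_\ell=c_\ell u_1$ for every $\ell$. Then $\|u\|_X\ge k|u_1|$ for every $k$, so $u=0$. Thus the $g_j$ separate points.

The components of $G_k=(g_1,\dots,g_{l_k})$ form a basis of $\operatorname{span}\{f_2,\dots,f_{l_k},\varphi_k\}$.

**The choice of $N_k$.** Define $v^k\in E$ by
$$v^k_\ell=u^\dagger_\ell-k^3c_\ell S_k(u^\dagger)\quad(\ell\le l_k),\qquad v^k_\ell=0\quad(\ell>l_k).$$
Direct substitution shows that $G_kv^k=G_ku^\dagger$.

The variable $S_k(u^\dagger)$ is centred, and its variance does not depend on $N_k$. So before choosing $N_k$ we can fix a number $R_k$ with $\mathbb P(R(v^k)>R_k)\le k^{-2}$.

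By the hypothesis and the monotonicity of $V$, we have $\sup_NNV(\delta N^{-1/2})=\infty$ for every $\delta>0$. Choose $N_k$ with
$$N_kV(k^{-2}N_k^{-1/2})>R_k+1.$$
Jensen's inequality gives $R(u)\ge N_kV(S_k(u)N_k^{-1/2})$. Therefore
$$R(u)\le R_k+1\quad\Longrightarrow\quad|S_k(u)|<k^{-2}.\tag{6.13}$$
On the other hand, (F2) gives
$$\mathbb P\big(|S_k(u^\dagger)|<3k^{-2}\big)\le Ck^{-2}.\tag{6.14}$$

**The choice of $J_n$.** Let $\bar\xi^k_n=(n^{-1}\sum_{i\le n}\xi_{ij})_{j\le l_k}$. The map $G_k$ is onto and $E$ is dense, so $G_k$ has a linear right inverse with values in $E$. Let $h^k_n$ be the image of $\bar\xi^k_n$ under it.

Choose $0<\epsilon_k\le1/k$ such that $|G_ku|\le2\epsilon_k$ implies $|\varphi_k(u)|\le k^{-2}$. By the strong law of large numbers, we can choose increasing integers $n_k\ge2(R_k+1)/\epsilon_k^2$ such that, with probability at least $1-k^{-2}$,
$$|\bar\xi^k_n|\le\epsilon_k,\qquad\sum_\ell|h^k_{n,\ell}|\le\frac1k,\qquad R(v^k+h^k_n)\le R(v^k)+1\qquad\text{for all }n\ge n_k.\tag{6.15}$$

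Set $J_n=1$ for $n<n_1$, and $J_n=l_k$ for $n_k\le n<n_{k+1}$. In the latter range the MAP estimates minimize
$$I_n(u)=\frac n2\big|G_k(u^\dagger-u)+\bar\xi^k_n\big|^2+R(u).$$

**Proof of (i).** By the Borel–Cantelli lemma and (6.14), almost surely the following hold for all large $k$: the inequalities (6.15), $R(v^k)\le R_k$, and $|S_k(u^\dagger)|\ge3k^{-2}$. For such $k$ and $n_k\le n<n_{k+1}$,
$$I_n(\hat u_n)\le I_n(v^k+h^k_n)=R(v^k+h^k_n)\le R_k+1 .$$
Hence $|G_k(\hat u_n-u^\dagger)|\le2\epsilon_k$, which proves that $g_j(\hat u_n)\to g_j(u^\dagger)$ for every $j$. Together with (6.13), it also gives
$$k^{-3}|\hat u_{n,1}-u^\dagger_1|\ge|S_k(u^\dagger)|-|S_k(\hat u_n)|-|\varphi_k(\hat u_n-u^\dagger)|\ge k^{-2}.$$
So $|\hat u_{n,1}|\to\infty$.

For each $\ell\ge2$, the sequence $f_\ell(\hat u_n)=\hat u_{n,\ell}-c_\ell\hat u_{n,1}$ converges, and $c_\ell>0$. Therefore $|\hat u_{n,\ell}|\to\infty$ as well.

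**Proof of (ii).** The first two inequalities in (6.15) involve only the noise, so they still hold almost surely for large $k$. The coordinates of $u^\dagger$ are bounded and $V$ is locally Lipschitz. Hence
$$I_n(\hat u_n)\le I_n(u^\dagger+h^k_n)=R(u^\dagger+h^k_n)\to R(u^\dagger).$$
Thus $(\hat u_n)$ lies in a compact set, and $g_j(\hat u_n)\to g_j(u^\dagger)$ for all $j$. Its only possible limit point is $u^\dagger$. ∎

*Proof of corollary 4.3.* The first statement follows from theorems 4.1 and 4.2. For the second, theorem 4.2 gives necessity.

For sufficiency, write $V(x)=\phi(x^2)$ with $\phi$ concave and nondecreasing. If $V(x)=O(x^2)$, then $\phi'(0)<\infty$. Using right derivatives, for $0\le x<\tilde x$ we have
$$0\le V'(\tilde x)-V'(x)=2\tilde x\phi'(\tilde x^2)-2x\phi'(x^2)\le2\phi'(0)(\tilde x-x).$$
Since also $V'(0)=0$ and $V$ is even, (A) holds. ∎

*Proof of proposition 4.4.* For $p=2$ the MAP estimator is the posterior mean. The implication then follows from Jensen's inequality and the uniform integrability of posterior draws. For $p<2$ it fails by theorem 4.2.

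Let $p>2$. Put $B_k=\{2^k,\dots,2^{k+1}-1\}$, and choose indices $i_k\le k$ that take every positive integer value infinitely often. Let the $n$-th experiment consist of
$$y_k=k\,u^\dagger_{i_k}+2^{-k/2}\sum_{\ell\in B_k}u^\dagger_\ell+\xi_k,\qquad 1\leq k\le n .$$
Then $\mathbb E(y_k/k-u^\dagger_{i_k})^2\le Ck^{-2}$. So the expected posterior variance of each coordinate tends to zero, and by (6.1) the posterior is consistent.

Since $\mathbb Ey_k^2\le Ck^2$, almost surely $y_k=O(k^2)$. Define $v$ recursively by
$$v_1=0,\qquad v_\ell=b_k:=2^{-k/2}(y_k-kv_{i_k})\quad(\ell\in B_k).$$
This $v$ fits all the data exactly. Its coordinates are bounded because $k2^{-k/2}\to0$, and hence $b_k=O(k^22^{-k/2})$. As $p>2$,
$$R(v)=\sum_k2^k|b_k|^p<\infty .$$
All MAP estimates therefore lie in the compact set $\{R\le R(v)\}$, which almost surely does not contain $u^\dagger$. So $\inf_n\|\hat u_n-u^\dagger\|_X>0$ almost surely. ∎

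### 6.4. Proofs of results in section 5

We first recall why a sparse MAP estimate exists. Since $\|e_\ell\|_X\to0$, condition (2.1) forces every minimizer to have finite support. Take one whose support is smallest. Suppose that some $h\ne0$ supported there satisfies $\mathcal Gh=0$. Then $I(\hat u+\tau h;y)$ is affine in $\tau$ near $0$, hence constant, and stays constant until a coordinate vanishes. This contradicts minimality, so the support has at most $J$ elements.

*Proof of theorem 5.1.* We use the wavelet characterization of Besov spaces and two standard estimates [23]. If $f$ has spectrum in the shell $n\le|k|_\infty\le2n$, then
$$\|f\|_{B^a_r}\asymp n^a\|f\|_{L^r},\qquad\|f\|_{L^\infty}\le Cn^{d/r}\|f\|_{L^r}\qquad(1\le r\le\infty).\tag{6.16}$$

Let $\Pi$ be the projection onto the frequencies of $\Omega_n$ that lie in the shell. Put
$$f=\Pi u^\dagger,\qquad m=s-d/2,\qquad\nu=n^{-m}J_n^{1/2}.$$
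Here $e_\ell=\ell^{-m/d}\psi_\ell$, so $\sum_\ell\langle\phi,e_\ell\rangle^2=\|\phi\|^2_{B^{-m}_2}$. Taking $\phi=\Pi\delta_x$ gives $\mathbb Ef(x)^2\asymp\nu^2$, uniformly in $x$. By (F1), applied to finite sums and then passed to the limit, $\mathbb E\|f\|_{L^r}^r\le C_r\nu^r$.

Moreover, $\|f\|_{L^2}$ is a $Cn^{-m}$-Lipschitz function of the coordinates of $u^\dagger$. By (F1), its variance is $O(n^{-2m})=o(\nu^2)$. Choosing $r$ large in (6.16), we conclude that with probability tending to one
$$\|f\|_{L^2}\ge c\nu,\qquad\|f\|_{L^\infty}\le n^{\epsilon/2}\nu.\tag{6.17}$$

Let $\eta=\Pi_{\Omega_n}(u^\dagger-\hat u_n)+\sigma_n\xi$. Condition (2.1) implies $|\langle\eta,e_\ell\rangle|\le\sigma_n^2$ for every $\ell$. Hence
$$|\langle\eta,f\rangle|\le\sigma_n^2\|f\|_{B^s_1}\le Cn^{-s}\|f\|_{L^2}.$$
Also, $\langle\xi,f\rangle/\|f\|_{L^2}$ is standard Gaussian, and $\sigma_n\le n^{-s}=o(\nu)$. So with probability tending to one, every MAP estimate satisfies
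$$\langle\hat u_n,f\rangle=\|f\|_{L^2}^2+\sigma_n\langle\xi,f\rangle-\langle\eta,f\rangle\ge\tfrac12c^2\nu^2 .$$

If $\hat u_n$ is sparse, the wavelet expansion of the left-hand side has at most $J_n$ terms. By (6.16) and (6.17),
$$\langle\hat u_n,f\rangle\le J_n\|\hat u_n\|_{B^0_\infty}\|f\|_{B^{-d}_\infty}\le CJ_n\|\hat u_n\|_{L^\infty}\,n^{-d+\epsilon/2}\nu .$$
Comparing the last two displays gives $\|\hat u_n\|_{L^\infty}\ge c'n^{3d/2-s-\epsilon/2}J_n^{-1/2}$, which proves the claim. ∎
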